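# The Optimal Cost of Sub-Sampled Low Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A sub-sample of a matrix $A$ is a two-sided product $U^TAV$, and its cost is its number of entries. This work determines, up to one logarithmic factor, how many entries are needed to find a rank $k$ approximation whose squared Frobenius error is within a factor $1+\varepsilon$ of the best. For general real $m\times n$ matrices with $k\le n\le m$ and $0<\varepsilon\le1$, the worst-case cost of randomized adaptive algorithms in exact arithmetic is

$$\min\{mn,\; mk+m^{4/5}k^{6/5}\varepsilon^{-2/5}\}.$$

An algorithm attains this cost within a factor $O(\log m)$ by preconditioning the Lanczos iteration with a large sub-sample that is never formed. The lower bound loses only a constant factor and holds for arbitrary adaptive linear measurements. For square matrices with $k\varepsilon^{-1/3}\le n\le k\varepsilon^{-2}$, sub-sampling therefore beats every method based on full matrix-vector products by a factor $(n\varepsilon^{1/3}/k)^{1/5}$, up to the logarithm. Both bounds extend to the Schatten $p$-norms with $1\le p\le2$.

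# Chapter 1. Introduction

Randomized low rank algorithms usually learn a matrix $A\in\mathbb R^{m\times n}$ from *samples* $AV$ and $U^TA$ [12]. Azzam [2] proposed working instead with *sub-samples*

$$U^TAV\in\mathbb R^{s_1\times s_2}$$

and charging an algorithm for each entry it receives. This is the natural charge when $A$ is a Hessian, because one entry $u^TAv$ then costs a few function evaluations.

The low rank experiments in [2] found sub-sampled and hybrid methods competitive with sampled ones. The accompanying bound [2, Theorem 22] has an additive term that grows with the dimension, and it makes no comparison with the best rank $k$ approximation $A_k$. This leaves open what a near-best approximation really costs, and how much sub-sampling can save.

Fix $1\le k\le n\le m$ and $0<\varepsilon\le1$. The task is to return $B$ with

$$\operatorname{rank}B\le k,\qquad \|A-B\|_F^2\le(1+\varepsilon)\|A-A_k\|_F^2. \tag{1.1}$$

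Its cost is governed by

$$\mathcal W=mk+m^{4/5}k^{6/5}\varepsilon^{-2/5}. \tag{1.2}$$

Chapter 2 gives an algorithm which satisfies eq. (1.1) with probability $0.9$ using $O(\min\{mn,\mathcal W\log m\})$ entries (Theorem 8). Chapter 3 shows that any algorithm which succeeds with probability $2/3$ on every matrix needs $\Omega(\min\{mn,\mathcal W\})$ entries (Theorem 12). Chapter 4 compares this cost with that of sampled algorithms, and treats very large matrices and other norms.

## 1.1 Work Estimates

An $s_1\times s_2$ sub-sample costs $s_1s_2$. In particular $Av$ costs $m$ and $u^TA$ costs $n$. The sampling matrices and their sizes may depend measurably on a random seed and on all earlier answers. Arithmetic is exact, and arithmetic and storage are not charged. Since a sub-sample can be split into single entries at no extra cost, this is the vector-matrix-vector model of [19].

The lower bound allows more. A *linear measurement* returns $\langle Q,A\rangle_F$ for any chosen matrix $Q$ at unit cost. An entry of a sub-sample is the case $Q=uv^T$.

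## 1.2 Relationship to Algorithms in Literature

Table 1.1 lists costs for square matrices, with logarithms omitted.

| Method | Entries | $k=1,\ \varepsilon=1/n$ |
|---|---|---|
| Block Krylov iteration [17] | $nk\varepsilon^{-1/2}$ | $n^{3/2}$ |
| Krylov iteration with two block sizes [3] | $nk\varepsilon^{-1/3}$ | $n^{4/3}$ |
| SVD of one large sub-sample [4] | $nk+k^2\varepsilon^{-4}$ | above $n^2$ |
| [3] applied to the sub-sample of [4] | $nk+k^2\varepsilon^{-7/3}$ | above $n^2$ |
| This work, upper and lower bound | $\min\{n^2,\ nk+n^{4/5}k^{6/5}\varepsilon^{-2/5}\}$ | $n^{6/5}$ |

Table 1.1: Cost of achieving eq. (1.1) for an $n\times n$ matrix.

Zhang et al. [21] proved that the rate of Bakshi, Clarkson and Woodruff [3] is optimal among sampled algorithms, up to logarithms. Such bounds count full products and do not constrain sub-sampled algorithms. For linear measurements, Kacham and Woodruff [14] bound the number of adaptive rounds. No earlier lower bound on the total cost appears to exceed the parameter count $mk$ by a polynomial factor.

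The algorithm draws on several earlier ideas:

- Trading block size against Krylov depth is from [3], and reducing both dimensions is from [4].
- Preconditioning an eigenvalue iteration with a subset or sketch of the data appears in [10, 20].
- Applying a sketched preconditioner through a second sketch appears in [8], for linear systems.
- The preconditioned Lanczos iteration is from [16], and finding one vector at a time follows [1].

The additional step here is a preconditioner that costs only $O(\mathcal W\log m)$ entries in total and remains valid through all $k$ deflations.

The lower bound uses a spectrum that crowds against an edge, as do the Wishart constructions of [3, 5, 21]. Those proofs rely on an unseen Wishart block that survives each product, and general measurements leave no such block. It is replaced here by the divergence theorem on the affine space of matrices consistent with the answers.

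## 1.3 Notation

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letters $c,C$ denote positive absolute constants which may change between occurrences, and $\log m$ is read as at least $1$. Scalars added to matrices are multiples of the identity.

Write $G=A^TA$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and $\Delta=\sum_{i>k}\lambda_i=\|A-A_k\|_F^2$. For $V$ with $j$ orthonormal columns, put

$$\Pi=I-VV^T,\qquad G_V=\Pi G\Pi,\qquad e(V)=\sum_{i\le j}\lambda_i-\operatorname{Tr}[V^TGV].$$

The number $e(V)\ge0$ is the *deficit* of $V$. Since

$$\|A\Pi\|_F^2=\sum_{i>j}\lambda_i+e(V), \tag{1.3}$$

the matrix $B=AVV^T$ satisfies eq. (1.1) when $j=k$ and $e(V)\le\varepsilon\Delta$.

# Chapter 2. Low Rank Approximation

## 2.1 Preconditioned Sub-Sampled Algorithms

The exponents in eq. (1.2) come from the following balance. Suppose $\|A\|_F=1$ and the leading eigenvalues of $G$ have size $\tau$. An $s\times s$ Gaussian sub-sample reproduces them with error about $\sqrt{\tau/s}$. It has only $O(1/\tau)$ large singular values, so its dominant part can be found with about $s/\tau$ entries rather than $s^2$.

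A budget $\mathcal W$ therefore buys accuracy $\delta\approx\mathcal W^{-1/2}$, whatever the value of $\tau$. With this preconditioner each of the $k$ vectors reaches accuracy $\varepsilon/k$ after about $\sqrt{k\delta/\varepsilon}$ products. Equating $\mathcal W$ with $mk\sqrt{k\delta/\varepsilon}$ gives the second term of eq. (1.2).

### 2.1.1 Outer Iteration (SSLRP)

If $n\le2k+1$ or $\mathcal W\ge mn$, reading all of $A$ costs $O(\mathcal W)$. Assume neither holds, so that $\mathcal W<m^2$ and $\varepsilon>m^{-3}$. Let $q=\lceil C\log m\rceil$ with $C$ large, and let $C_0\ge1$ be the constant of Lemma 4. Boxed values count entries, and the double box is the total.

**Algorithm 1** SSLRP: Preconditioned Sub-Sampled Low Rank Approximation

**Require:** access to $A$, rank $k$, accuracy $\varepsilon$.

1. Set $r=2k+1$ and draw $\Omega\sim\mathcal N(0,1)^{n\times r}$. Compute the Ritz values $\mu_1\ge\dots\ge\mu_r$ and Ritz vectors of $G$ on $\operatorname{range}(G^q\Omega)$. If this space has dimension less than $r$, it is almost surely the row space of $A$; return $A_k$. $\quad\boxed{O(qmk)}$
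2. Set $\tau=\mu_r$. Let $V$ hold the Ritz vectors with $i\le k$ and $\mu_i\ge4\tau$. If there are $k$ of them, go to step 6. Otherwise fix $A_0=A(I-VV^T)$.
3. Draw $\Omega_0\sim\mathcal N(0,1)^{n\times800}$. Set $\phi=\|A_0\Omega_0\|_F^2/400$, $\ \eta=\varepsilon\phi/(60k)$ and $\delta=\min\{\tau,C_0\phi/\sqrt{\mathcal W}\}$. $\quad\boxed{800m}$
4. If $\delta<\tau$, set $s=\lceil\mathcal W\tau/\phi\rceil$ and $r'=\lceil1600\phi/\tau\rceil$. Draw $S_1\sim\mathcal N(0,1/s)^{m\times s}$, $S_2\sim\mathcal N(0,1/s)^{n\times s}$ and $\Omega'\sim\mathcal N(0,1)^{s\times r'}$. Define, without forming them,
$$L=S_1^TA_0,\qquad M=S_1^TA_0S_2,\qquad D=MM^T.$$
5. **repeat** obtain $(P,\nu)$ from Algorithm 2, obtain $v$ from Algorithm 3, and append $v$ to $V$, **until** $V$ has $k$ columns.
6. **return** $B=(AV)V^T$. $\quad\boxed{\boxed{O(\mathcal W\log m)}}$

### 2.1.2 Sub-Sampled Preconditioner (SSP)

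A product with $M$ or $M^T$ is a sub-sample of $A$ with $s$ entries, so a product with $D$ costs $2s$.

**Algorithm 2** SSP: Sub-Sampled Preconditioner

**Require:** the current $V$ and the data of Algorithm 1.

1. If $\delta=\tau$, **return** $\nu=14\tau$ and $P=\nu^{-1}I$.
2. Compute $D^l[\Omega',LV]$ for $0\le l\le2q+1$, reusing the columns known from earlier calls. $\quad\boxed{O(qs)\text{ per new column}}$
3. Let $Y$ be an orthonormal basis for the span of these blocks with $l\le2q$. Form $\Gamma=Y^T(D-LVV^TL^T)Y$ and set $\nu=\lambda_{\max}(\Gamma)+12\delta$.
4. With $F=Y^TL\Pi$, **return** $\nu$ and the operator
$$P=\nu^{-1}\left(I+F^T(\nu-\Gamma)^{-1}F\right).$$

**Remark 1.** *The matrix $F$ is never formed. Applying $P$ takes one product with $A$ and one with $A^T$, so it costs at most $2m$ regardless of the rank of $F$.*

### 2.1.3 Preconditioned Lanczos Update (PL)

For a shift $\lambda$ and a margin $\omega>0$, the routine $\mathrm{Ritz}(\lambda,\omega)$ draws a fresh $g\sim\mathcal N(0,1)^n$. It returns the largest Ritz value of $G_V$, with its Ritz vector, on

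$$\operatorname{span}\{(P(G_V-\lambda))^lg:\ 0\le l\le\ell\},\qquad \ell=\left\lceil C\left(1+\sqrt{\delta/\omega}\right)\log m\right\rceil. \tag{2.1}$$

This costs $O(m\ell)$.

**Algorithm 3** PL: Preconditioned Lanczos Update

**Require:** $V,P,\nu,\delta,\eta$.

1. Set $\alpha=\nu-14\delta$ and $\omega=14\delta/3$.
2. **while** $3\omega>\eta/2$: if the value $\mathrm{Ritz}(\alpha+\omega,\omega)$ exceeds $\alpha+\omega$, replace $\alpha$ by $\alpha+\omega$; in either case replace $\omega$ by $2\omega/3$.
3. Let $x$ be the vector from $\mathrm{Ritz}(\alpha-\eta/2,\eta/2)$.
4. **return** $v=\Pi x/\|\Pi x\|$, or any unit $v\perp V$ if $\Pi x=0$. $\quad\boxed{\boxed{O\big(m(1+\sqrt{\delta/\eta})\log m\big)}}$

## 2.2 Convergence Analysis

### 2.2.1 Mathematical Preliminaries

**Lemma 2** (Deflation). *If $V$ has $j<n$ orthonormal columns, then $\lambda_i(G_V)\ge\lambda_{i+j}$ for $i\le n-j$, and $\|G_V\|\le\lambda_{j+1}+e(V)$.*

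*Proof.* The first statement is Cauchy interlacing. For a unit $v\perp V$, Ky Fan's inequality gives $\operatorname{Tr}[V^TGV]+v^TGv\le\sum_{i\le j+1}\lambda_i$, which is the second. □

The next lemma is a form of the standard analysis of sub-space iteration [11, 12].

**Lemma 3** (Sub-Space Iteration). *Let $G$ be any positive semi-definite matrix of order at most $m^2$, with eigenvalues $\lambda_i$ padded by zeros. Let $\Omega$ be standard Gaussian with $r$ columns and let $\mathcal K=\operatorname{range}(G^q\Omega)$. With probability at least $0.99$:*

*(a) $y^TGy\le2\lambda_{r+1}$ for every unit $y\perp\mathcal K$.*

*(b) If $\lambda_r>0$, the Ritz values on $\mathcal K$ satisfy $\lambda_i/2\le\mu_i\le\lambda_i$ for $i\le r$. Further, $\mu_i\ge\lambda_i-m^{-4}\lambda_{r+1}$ whenever $\lambda_i\ge2\lambda_{r+1}$.*

*Proof.* If $r$ is at least the order of $G$, then $\mathcal K=\operatorname{range}(G)$ and the claims are immediate. Otherwise work in an eigenbasis. Split $G=\operatorname{diag}(\Lambda_1,\Lambda_2)$ and $\Omega=(\Omega_1;\Omega_2)$ after row $r$, and put $\Xi=\Omega_2\Omega_1^{-1}$ and $\xi=\|\Xi\|$.

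The bound $\mathbf P[\|\Omega_1^{-1}\|>t\sqrt r]\le C/t$ of [9] and Markov's inequality give $\xi\le m^C$ with probability $0.99$. The choice of $q$ then ensures $4^q\ge2m^4(1+\xi^2)$. The space $\mathcal K$ is the range of $(\Lambda_1^q;\Lambda_2^q\Xi)$.

For (a), $y=(y_1;y_2)\perp\mathcal K$ means $\Lambda_1^qy_1=-\Xi^T\Lambda_2^qy_2$. By Jensen's inequality,

$$(y^TGy)^{2q}\le\|G^qy\|^2\le(1+\xi^2)\lambda_{r+1}^{2q}\le(2\lambda_{r+1})^{2q}.$$

For (b), let $z\in\mathbb R^r$ be a unit vector supported on the first $i$ coordinates. Then $x=(z;\Lambda_2^q\Xi\Lambda_1^{-q}z)$ lies in $\mathcal K$, and for $0\le t\le\lambda_i$,

$$x^T(G-t)x\ge\lambda_i-t-\xi^2\max_{l>r}\,(t-\lambda_l)_+(\lambda_l/\lambda_i)^{2q}.$$

For $t=\lambda_i/2$ the last term is at most $\xi^24^{-q}t\le\lambda_i-t$. If $\lambda_i\ge2\lambda_{r+1}$, it is at most $2\xi^24^{-q}\lambda_{r+1}\le m^{-4}\lambda_{r+1}$ for every such $t$. The vectors $x$ and their multiples form an $i$-dimensional space, so the min-max principle gives both lower bounds. The upper bound is interlacing. □

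**Lemma 4** (Sub-Sample Accuracy). *There is an absolute constant $C_0\ge1$ with the following property. If $\|A_0\|^2\le10\tau$, $\|A_0\|_F^2\le\phi$ and $\delta=C_0\phi/\sqrt{\mathcal W}<\tau$, then with probability at least $0.96$,*

$$\|L^TL-A_0^TA_0\|\le\delta,\qquad\|D-LL^T\|\le\delta,\qquad\operatorname{Tr}[D]\le100\phi. \tag{2.2}$$

*Proof.* By [15, Theorem 4], the empirical covariance $\hat\Sigma$ of $s$ independent $\mathcal N(0,\Sigma)$ vectors satisfies

$$\mathbf E\|\hat\Sigma-\Sigma\|\le C\left(\sqrt{\|\Sigma\|\operatorname{Tr}[\Sigma]/s}+\operatorname{Tr}[\Sigma]/s\right).$$

Both $\sqrt{\tau\phi/s}$ and $\phi/s$ are at most $\phi/\sqrt{\mathcal W}$. Taking $\Sigma=A_0^TA_0$ and using Markov's inequality gives the first bound with probability $0.99$ when $C_0$ is large.

Each of $\|L\|_F^2$ and $\operatorname{Tr}[D]$ has mean $\|A_0\|_F^2$, so each is at most $100\phi$ with probability $0.99$. Finally, condition on an $S_1$ for which the first bound holds and $\|L\|_F^2\le100\phi$. Then $\|L\|^2\le11\tau$, and taking $\Sigma=LL^T$ gives the second bound with probability $0.99$. □

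### 2.2.2 Convergence Theorem

**Lemma 5** (Reduction to One Scale). *Suppose $\operatorname{rank}A\ge r$. With probability at least $0.98$ the following hold. After step 2 of Algorithm 1, $e(V)\le\varepsilon\Delta/2$. If step 3 is reached, then*

$$\|A_0\|^2\le10\tau,\qquad k\tau\le\|A_0\|_F^2\le\phi\le30\Delta,$$

*and every $V$ passed to Algorithm 2 satisfies $\tau\le\|G_V\|\le10\tau$.*

*Proof.* Assume the conclusions of Lemma 3. Then $\lambda_r/2\le\tau\le\lambda_r\le\Delta/(k+1)$. Let $j$ be the number of vectors kept in step 2. For $i\le j$ we have $\lambda_i\ge4\tau\ge2\lambda_{r+1}$, so

$$e(V)\le km^{-4}\lambda_r\le\varepsilon\lambda_r\le\min\{2\tau,\varepsilon\Delta/2\}.$$

If $j<k$, then $\lambda_{j+1}\le2\mu_{j+1}<8\tau$. Lemma 2 gives $\|A_0\|^2\le10\tau$, and eq. (1.3) gives

$$k\tau\le\Delta\le\|A_0\|_F^2\le\Delta+8k\tau+\Delta/2\le10\Delta.$$

The variable $\phi$ has mean $2\|A_0\|_F^2$ and variance at most $\|A_0\|_F^4/100$. Thus $\|A_0\|_F^2\le\phi\le3\|A_0\|_F^2$ with probability $0.99$.

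Appending columns to $V$ cannot increase $\|G_V\|$. While $V$ has fewer than $k$ columns, Lemma 2 gives $\|G_V\|\ge\lambda_k\ge\tau$. □

Call a run *regular* if the conclusions of Lemma 5 hold and, when $\delta<\tau$, eq. (2.2) holds and Lemma 3(a) holds for $D$ and $\Omega'$. A run is regular with probability at least $0.93$. On a regular run,

$$\delta\ge\tau/m,\qquad s\le m^2,\qquad \delta/\eta\le\frac{60C_0k}{\varepsilon\sqrt{\mathcal W}}\le m^C. \tag{2.3}$$

The next lemma is deterministic. It therefore does not matter that $V$ depends on $S_1$, $S_2$ and $\Omega'$.

**Lemma 6** (Preconditioner). *Consider any call of Algorithm 2 on a regular run. Let $\lambda_*=\|G_V\|$, with unit eigenvector $u$. Then $\lambda_*\in[\nu-14\delta,\nu]$ and*

$$\tfrac12(\lambda_*+\delta-G_V)\preceq P^{-1}\preceq24\tau,\qquad u^TP^{-1}u\le46\delta. \tag{2.4}$$

*Proof.* If $\delta=\tau$, the claims follow from $P^{-1}=14\tau I$ and $\lambda_*\le10\tau$. Assume $\delta<\tau$, and put $D'=D-LVV^TL^T$ and $\mathcal Y=\operatorname{range}(Y)$. Since $A_0\Pi=A\Pi$, eq. (2.2) gives

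$$\|\Pi L^TL\Pi-G_V\|\le\delta,\qquad\|D'-L\Pi L^T\|\le\delta. \tag{2.5}$$

*Step 1: the dominant eigenvectors of $D'$ are close to $\mathcal Y$.* Let $\mathcal K_0=\operatorname{range}[D^q\Omega',LV]$ and let $Q$ be the orthogonal projector onto $\mathcal K_0^\perp$. By Lemma 3(a),

$$\|QDQ\|\le2\lambda_{r'+1}(D)\le200\phi/r'\le\tau/8.$$

Let $D'x=\mu x$ with $\|x\|=1$ and $\mu\ge\tau/4$. Since $QD'=QD$, we have $\mu Qx=QDQx+QD(I-Q)x$. Substituting this identity into itself gives

$$Qx=(QDQ/\mu)^qx+\sum_{l=1}^q(QD/\mu)^l(I-Q)x.$$

The map $Q$ changes a vector only by an element of $\mathcal K_0$. Hence the sum and $(I-Q)x$ both lie in $\mathcal K_0+D\mathcal K_0+\dots+D^q\mathcal K_0\subseteq\mathcal Y$. It follows that $\operatorname{dist}(x,\mathcal Y)\le2^{-q}$.

*Step 2: the vector $y=Lu$ is close to $\mathcal Y$.* Since $\Pi u=u$, eq. (2.5) gives $|\|y\|^2-\lambda_*|\le\delta$ and $D'\preceq\lambda_*+2\delta$. Also $y^TL\Pi L^Ty\ge(u^TL^Ty)^2=\|y\|^4$. Therefore $y^TD'y\ge(\lambda_*-2\delta)\|y\|^2$, and

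$$y^T(\lambda_*+2\delta-D')y\le4\delta(\lambda_*+\delta).$$

Write $y=y_1+y_2$, where $y_2$ is the component on the eigenvalues of $D'$ below $\tau/4$. Since $\lambda_*+2\delta-\tau/4\ge\frac34(\lambda_*+\delta)$, the last display gives $\|y_2\|^2\le16\delta/3$.

Step 1 and eq. (2.3) give $\operatorname{dist}(y_1,\mathcal Y)^2\le s\,4^{-q}\cdot11\tau\le\delta/4$. Hence $\operatorname{dist}(y,\mathcal Y)^2\le8\delta$. As $Fu=Y^Ty$, this and eq. (2.5) show

$$\|Fu\|^2\ge\lambda_*-9\delta,\qquad F^TF\preceq G_V+\delta,\qquad\|\Gamma-FF^T\|\le\delta. \tag{2.6}$$

*Step 3: comparison with an exact inverse.* By eq. (2.6), $\lambda_*+2\delta\le\nu\le\lambda_*+14\delta\le24\tau$. Since $\nu-\Gamma\succeq12\delta$, the positive definite matrices $\nu-\Gamma$ and $\nu-FF^T$ agree within a factor $2$. The Sherman-Morrison-Woodbury formula

$$(\nu-F^TF)^{-1}=\nu^{-1}\left(I+F^T(\nu-FF^T)^{-1}F\right)$$

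then gives $\frac12(\nu-F^TF)\preceq P^{-1}\preceq2(\nu-F^TF)$. With eq. (2.6), this yields the lower bound in eq. (2.4) and $u^TP^{-1}u\le2(14+9)\delta$. The remaining bound follows from $P\succeq\nu^{-1}I$. □

**Lemma 7** (One Vector). *Given a regular run, with probability at least $0.99$ every call of Algorithm 3 returns a unit $v\perp V$ with $v^TGv\ge\|G_V\|-\eta$. Each call has the cost stated in Algorithm 3.*

*Proof.* A Ritz value never exceeds $\lambda_*$. We show that if $\lambda\le\lambda_*-\omega$ and $\omega\ge\eta/6$, then $\mathrm{Ritz}(\lambda,\omega)>\lambda$ with high probability.

Put $K=P^{1/2}(G_V-\lambda)P^{1/2}$. By eq. (2.4), $K\succeq-2$, and its largest eigenvalue satisfies

$$\beta\ge\frac{u^T(G_V-\lambda)u}{u^TP^{-1}u}\ge\frac{\omega}{46\delta}\ge m^{-C}.$$

Let $z$ be a corresponding unit eigenvector and let $y_0=P^{-1/2}g$. Then $z^Ty_0$ is Gaussian with variance at least $\delta/2$, while $\|y_0\|^2\le24m\delta\|g\|^2$. For any fixed $C'$ there is thus a $C$ such that $(z^Ty_0)^2\ge m^{-C}\|y_0\|^2$ with probability at least $1-m^{-C'}$.

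Let $y=T_\ell(I+K)y_0$, where $T_\ell$ is the Chebyshev polynomial. We have $|T_\ell|\le1$ on $[-1,1]$ and $T_\ell(1+\beta)\ge\frac12(1+\sqrt{2\beta})^\ell$. Hence

$$y^TKy\ge\tfrac14\beta\left(1+\sqrt{2\beta}\right)^{2\ell}(z^Ty_0)^2-2\|y_0\|^2>0$$

when the constant in eq. (2.1) is large. The vector $x=P^{1/2}y$ lies in the space (2.1) and satisfies $x^T(G_V-\lambda)x>0$, as required.

There are $O(k\log m)$ calls of Ritz in all, so with probability $0.99$ none of them fails. Step 2 of Algorithm 3 then preserves $\lambda_*\in[\alpha,\alpha+3\omega]$. Step 3 gives a Rayleigh quotient above $\alpha-\eta/2\ge\lambda_*-\eta$, and step 4 does not decrease it. The margins in step 2 decrease geometrically from $14\delta/3$ and stay above $\eta/6$, so summing eq. (2.1) gives the cost. □

**Theorem 8** (Convergence of SSLRP). *Let $1\le k\le n\le m$ and $0<\varepsilon\le1$. There is a sub-sampled algorithm which, for every $A\in\mathbb R^{m\times n}$, uses at most $C\min\{mn,\mathcal W\log m\}$ entries and satisfies eq. (1.1) with probability at least $0.9$.*

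*Proof.* Reading $A$ costs $mn$, so it suffices to analyze Algorithm 1. If $\operatorname{rank}A<r$, step 1 is exact. Otherwise, with probability at least $0.92$ the run is regular and the conclusion of Lemma 7 holds.

By Lemmas 2 and 7, a vector appended as column $i$ satisfies $v^TGv\ge\lambda_i-\eta$, so it adds at most $\eta$ to the deficit. Lemma 5 gives an initial deficit of at most $\varepsilon\Delta/2$, and it gives $k\eta\le\varepsilon\Delta/2$. The final deficit is at most $\varepsilon\Delta$, which proves eq. (1.1).

Steps 1, 3 and 6 cost $O(mk\log m)$. When $\delta<\tau$ we have $k\le\phi/\tau\le\sqrt{\mathcal W}$, so all calls of Algorithm 2 together cost

$$O\big(qs(r'+k)\big)=O\big(q(\mathcal W\tau/\phi+1)\phi/\tau\big)=O(\mathcal W\log m).$$

By eq. (2.3), all calls of Algorithm 3 together cost

$$O\left(\left(mk+mk^{3/2}\varepsilon^{-1/2}\mathcal W^{-1/4}\right)\log m\right)=O(\mathcal W\log m),$$

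because $mk^{3/2}\varepsilon^{-1/2}\le\mathcal W^{5/4}$. Stopping any run that exceeds this budget makes the cost bound hold always. □

# Chapter 3. Theoretical Lower Bound

## 3.1 Confined Gaussian Matrices

Fix integers $3\le a\le d\le m/10^4$ and put

$$w=\sqrt{md},\qquad R=m-w,\qquad b=dw/m=d^{3/2}m^{-1/2}.$$

Thus $100d\le w\le m/100$. For $X\in\mathbb R^{m\times d}$ let $H=RI-X^TX$, with eigenvalues $h_1\le\dots\le h_d$ and orthonormal eigenvectors $u_i$. Let $\gamma$ be the standard Gaussian density on $\mathbb R^{m\times d}$. The hard distribution has density

$$\pi(X)\propto\det(H)^a\,\mathbf 1\{H\succ0\}\,\gamma(X). \tag{3.1}$$

This density is $C^1$ with compact support. Where it is positive,

$$-\nabla\log\pi=X+2aXH^{-1}. \tag{3.2}$$

Expectations in this chapter are under $\pi$ unless marked otherwise.

The constraint $\|X\|^2<R$ presses the leading singular values against a wall. The proof measures the outward flux at this wall, which is carried by the second term of eq. (3.2). An algorithm making few measurements leaves a large flux. An algorithm that has found the leading singular vectors removes nearly all of it.

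## 3.2 Mathematical Preliminaries

**Lemma 9** (Comparison with the Gaussian). *If a function $Z(X)$ has the $\chi^2_N$ distribution under $\gamma$, then*

$$\mathbf E[N-Z]\le20d\sqrt N,\qquad\mathbf E[(N-Z)_+^2]\le Cd^2N.$$

*Proof.* Let $\mathcal D=\mathbf E\log(\pi/\gamma)$, which is finite because $\pi/\gamma$ is bounded. The entropy inequality states that $\mathbf E f\le\mathcal D+\log\mathbf E_\gamma e^f$.

For $t>0$ we have $\mathbf E_\gamma e^{t(N-Z)}=e^{tN}(1+2t)^{-N/2}\le e^{Nt^2}$. Hence $\gamma\{N-Z\ge x\}\le e^{-x^2/(4N)}$, and integration gives $\mathbf E_\gamma\exp((N-Z)_+^2/(8N))\le2$. Applying the entropy inequality to both exponents, and optimizing $t$, yields

$$\mathbf E[N-Z]\le2\sqrt{N\mathcal D},\qquad\mathbf E[(N-Z)_+^2]\le8N(\mathcal D+\log2). \tag{3.3}$$

It remains to prove $\mathcal D\le100d^2$. Let $\theta=\sqrt{d/m}$ and

$$\mathcal E=\{H\succeq wI\}=\{\|X\|^2\le m(1-2\theta)\}.$$

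Let $\gamma'$ be the Gaussian law with independent entries of variance $1-8\theta$. The bound $\gamma\{\|X\|>\sqrt m+\sqrt d+t\}\le e^{-t^2/2}$ of [7], together with $(1-8\theta)(1+3\theta)^2\le1-2\theta$, gives $\gamma'(\mathcal E)\ge1/2$. The relative entropy of $\gamma'$ with respect to $\gamma$ is

$$\tfrac{md}2\big(-8\theta-\log(1-8\theta)\big)\le32d^2.$$

Data processing gives $\gamma'(\mathcal E)\log(1/\gamma(\mathcal E))\le32d^2+\log2$, so $\gamma(\mathcal E)\ge e^{-66d^2}$. Consequently

$$\mathcal D=a\,\mathbf E\log\det(H/w)-\log\mathbf E_\gamma\big[\det(H/w)^a\mathbf 1\{H\succ0\}\big]\le\frac aw\,\mathbf E\operatorname{Tr}[H]+66d^2.$$

Since $\operatorname{Tr}[H]\le md-\|X\|_F^2$, eq. (3.3) gives $\mathbf E\operatorname{Tr}[H]\le2w\sqrt{\mathcal D}$. Thus $\mathcal D\le2d\sqrt{\mathcal D}+66d^2$, which implies $\sqrt{\mathcal D}\le10d$. □

**Lemma 10** (Spectral Bounds). *Let $f_t=\operatorname{Tr}[(H+t)^{-1}]$. For every $t>0$,*

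$$\mathbf E f_0^2\le Cb^2/a^2,\qquad\mathbf E f_t^2\le Cb/t,\qquad\mathbf E\operatorname{Tr}[H^{-2}]\le Cb^2/a^3.$$

*Proof.* Since $a\ge3$, the vector field $Xf_0\pi$ is $C^1$ with compact support, so its divergence integrates to zero. Using eq. (3.2) and $\operatorname{Tr}[H^{-1}X^TX]=Rf_0-d$ gives

$$2aR\,\mathbf E f_0^2=\mathbf E\big[f_0\,(md-\|X\|_F^2+2ad)\big]+2\,\mathbf E\operatorname{Tr}[H^{-2}X^TX].$$

The last term is at most $2R\,\mathbf E f_0^2$. The variable $md-\|X\|_F^2$ is positive under $\pi$, so Lemma 9 bounds the $L^2$ norm of $md-\|X\|_F^2+2ad$ by $Cdw$. The Cauchy-Schwarz inequality gives $(\mathbf E f_0^2)^{1/2}\le Cdw/((a-1)R)\le Cb/a$.

The other bounds follow from the loop equations of random matrix theory (see [13]). By the Wishart density formula, the unordered eigenvalues of $H$ have density on $(0,R)^d$ proportional to

$$\prod_{i<j}|h_i-h_j|\ \prod_ih_i^a(R-h_i)^{(m-d-1)/2}e^{h_i/2}.$$

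Put $\psi(h)=(w-d-1+h)/(2(R-h))\ge0$. Integration by parts against a function $\varphi$ gives

$$\mathbf E\left[\sum_i\varphi'(h_i)+\sum_{i<j}\frac{\varphi(h_i)-\varphi(h_j)}{h_i-h_j}+a\sum_i\frac{\varphi(h_i)}{h_i}\right]=\mathbf E\sum_i\varphi(h_i)\psi(h_i).$$

The boundary terms vanish for each of the three choices below.

Taking $\varphi=1$ gives $\mathbf E\sum_i\psi(h_i)=a\,\mathbf E f_0\le Cb$.

Taking $\varphi(h)=h/(h+t)$ makes the bracket at least $tf_t^2/2$. The right side is at most $Cb$, since $\varphi\le1$. This is the second bound.

Taking $\varphi(h)=R/h-1$ gives

$$(2a-1)\,\mathbf E\operatorname{Tr}[H^{-2}]=\mathbf E f_0^2+\frac{(2a+w-d-1)\,\mathbf E f_0+d}{R}.$$

Since $w/m=b/d$, $d/m=b^2/d^2$ and $a\le d$, the right side is at most $Cb^2/a^2$. This is the third bound. □

## 3.3 Lower Bound Theorem

**Lemma 11** (Remaining Flux). *Suppose a randomized algorithm makes at most $md/1600$ adaptive linear measurements on every input $X\in\mathbb R^{m\times d}$. Suppose it returns an orthogonal projector $\Pi$ on $\mathbb R^d$ such that $X(I-\Pi)$ is determined by its seed and answers. Then for $X\sim\pi$,*

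$$a\,\mathbf E\|H^{-1}\Pi\|_*\ge b/8.$$

*Proof.* It suffices to treat a fixed seed. By orthogonalizing and padding, assume that exactly $T=\lfloor md/1600\rfloor$ measurements are made, with orthonormal $Q_1,\dots,Q_T$. Let $z\in\mathbb R^T$ be the answers. The matrices producing these answers form an affine space $\mathcal L_z$ of dimension $md-T$.

Under $\gamma$, induction on the measurements and rotational invariance show two facts. First, $z$ is standard Gaussian. Second, given $z$, the matrix $X$ has density proportional to $\gamma$ on $\mathcal L_z$. By Bayes' rule, the conditional density under $\pi$ is proportional to $\pi$ on $\mathcal L_z$.

Let $\bar X=\mathbf E[X\mid z]$. By convexity, $\bar X\in\mathcal L_z$ and $\|\bar X\|^2\le R$. The field $X-\bar X$ is tangent to $\mathcal L_z$ and has divergence $md-T$ there. The divergence theorem on $\mathcal L_z$ and eq. (3.2) give

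$$\mathbf E\big[\langle X-\bar X,\ X+2aXH^{-1}\rangle_F\mid z\big]=md-T.$$

Averaging over $z$ yields the flux identity

$$\Phi:=2a\,\mathbf E\langle X-\bar X,XH^{-1}\rangle_F=md-T-\mathbf E\|X-\bar X\|_F^2. \tag{3.4}$$

The conditional mean predicts $X$ at least as well as $\sum_tz_tQ_t$ does. Since $\|X\|_F^2\le dR$,

$$\mathbf E\|X-\bar X\|_F^2\le\mathbf E\|X\|_F^2-\mathbf E\|z\|^2\le md-dw-\mathbf E\|z\|^2.$$

Lemma 9 applied to $Z=\|z\|^2$ now gives

$$\Phi\ge dw-\mathbf E[T-\|z\|^2]\ge dw-20d\sqrt T\ge dw/2.$$

On the other hand, $X(I-\Pi)$ is a function of $z$, so $X-\bar X=(X-\bar X)\Pi$. Therefore

$$\Phi=2a\,\mathbf E\langle X-\bar X,XH^{-1}\Pi\rangle_F\le2a\,\mathbf E\big[\|X-\bar X\|\,\|X\|\,\|H^{-1}\Pi\|_*\big]\le4am\,\mathbf E\|H^{-1}\Pi\|_*.$$

Comparing the two bounds on $\Phi$ proves the lemma. □

**Theorem 12** (Optimality). *Let $1\le k\le n\le m$ and $0<\varepsilon\le1$. Suppose a randomized algorithm makes at most $T$ adaptive linear measurements and, for every $A\in\mathbb R^{m\times n}$, satisfies eq. (1.1) with probability at least $2/3$. Then*

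$$T\ge c\min\{mn,\ mk+m^{4/5}k^{6/5}\varepsilon^{-2/5}\}.$$

*Proof.* *Step 1: parameters.* If $A=[X,0]$ with $X\sim\mathcal N(0,1)^{m\times k}$, then eq. (1.1) forces $B=A$. After fewer than $mk$ measurements, $X$ is still Gaussian on an affine space of positive dimension, so success has probability zero. Thus $T\ge mk$.

Put $d_*=\min\{n,\ k^{6/5}m^{-1/5}\varepsilon^{-2/5}\}$. It remains to show $T\ge c\,md_*$. Let $\kappa\ge10^4$ be an absolute integer constant, fixed in Step 4, and let $d=\lfloor d_*/\kappa\rfloor$. The constants $C$ below do not depend on $\kappa$.

If $d\le\kappa^2k$, then $T\ge mk$ suffices. Otherwise draw $X$ from eq. (3.1) with $a=3k$. The conditions $3\le a\le d\le m/10^4$ hold, and

$$\varepsilon mdb=\varepsilon m^{1/2}d^{5/2}\le k^3/\kappa^2. \tag{3.5}$$

*Step 2: finding $k'=\kappa^2k$ leading vectors.* In this proof $G=X^TX$. Start with an empty $V$ and perform $\kappa^2$ rounds.

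In each round, run the given algorithm $\kappa$ times independently on $[X\Pi,0]\in\mathbb R^{m\times n}$, where $\Pi=I-VV^T$. Each of its measurements is a linear measurement of $X$. From an output $B$, form $B'$ by taking the first $d$ columns and multiplying on the right by $\Pi$. Choose $k$ orthonormal columns $V'$ in $\operatorname{range}(\Pi)$ whose span contains the rows of $B'$; choose them arbitrarily if $\operatorname{rank}B>k$. Measure $XV'$. At the end of the round, append to $V$ the candidate with the largest $\|XV'\|_F$.

Since $\|X\|_F^2\le md$, a successful run satisfies

$$\|X\Pi(I-V'V'^T)\|_F^2\le\|X\Pi-B'\|_F^2\le\sum_{i>k}\lambda_i(G_V)+\varepsilon md. \tag{3.6}$$

Hence $\|XV'\|_F^2\ge\sum_{i\le k}\lambda_i(G_V)-\varepsilon md$. By Lemma 2, a round containing a successful run adds at most $\varepsilon md$ to the deficit. The final $V$ therefore satisfies

$$\mathbf P[e(V)>e_0]\le\kappa^23^{-\kappa}\le\kappa^{-3},\qquad e_0=\kappa^2\varepsilon md. \tag{3.7}$$

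The procedure makes at most $\kappa^3(T+mk)\le2\kappa^3T$ measurements, and these determine $X(I-\Pi)$.

*Step 3: the projector nearly annihilates the small eigenvalues of $H$.* Put

$$t=\kappa a^2/b,\qquad p_i=\|\Pi u_i\|^2,\qquad J=\sum_{h_i\le t}p_i,\qquad N=\#\{i:h_i\le2t\}.$$

Always $J\le N\le3tf_t$, so Lemma 10 gives $\mathbf E N^2\le C\kappa a^2$. Since $\sum_i(1-p_i)=k'$,

$$e(V)=\sum_{i>k'}(1-p_i)h_i-\sum_{i\le k'}p_ih_i\ge\sum_{i\le k'}p_i(h_{k'+1}-h_i).$$

If $N\le k'$, then $h_{k'+1}>2t$, and this inequality gives $J\le e(V)/t$. If $N>k'$, then $J\le N^2/k'$. In all cases,

$$J\le e_0/t+N^2/k'+N\,\mathbf 1\{e(V)>e_0\}.$$

By eqs. (3.5) and (3.7) and the Cauchy-Schwarz inequality, each term has mean at most $Ca/\kappa$. Thus $\mathbf E J\le Ca/\kappa$.

*Step 4: the flux is too small.* Splitting the eigenvalues at $t$ gives

$$\|H^{-1}\Pi\|_*\le\sum_i\frac{\sqrt{p_i}}{h_i}\le2f_t+\sqrt{J\operatorname{Tr}[H^{-2}]}.$$

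By Lemma 10 and Step 3,

$$a\,\mathbf E\|H^{-1}\Pi\|_*\le Ca\sqrt{\frac bt}+Ca\sqrt{\frac a\kappa\cdot\frac{b^2}{a^3}}\le\frac{Cb}{\sqrt\kappa}.$$

Fix $\kappa$ so large that the right side is less than $b/8$. Lemma 11 then forces $2\kappa^3T>md/1600$, and so $T\ge c\,md_*$. □

# Chapter 4. Consequences

## 4.1 Comparison with Sampled Algorithms

**Corollary 13** (Saving over Sampling). *Let $m=n$ and $k\varepsilon^{-1/3}\le n\le k\varepsilon^{-2}$. Any algorithm which uses only full products $Av$ and $u^TA$, and satisfies eq. (1.1) with probability $2/3$ for every $A$, has worst-case cost at least $cnk\varepsilon^{-1/3}$. This is at least $c(n\varepsilon^{1/3}/k)^{1/5}/\log n$ times the cost in Theorem 8.*

*Proof.* The bound on products is due to [21]. It also follows from Theorem 12. Pad an $n_0\times n_0$ matrix with zeros, where $n_0=\lfloor k\varepsilon^{-1/3}\rfloor$. Each product is simulated by $n_0$ measurements of the small matrix, and Theorem 12 requires $cn_0^2$ measurements. So $cn_0$ products are needed, at cost $n$ each. In the stated range $\mathcal W\le2n^{4/5}k^{6/5}\varepsilon^{-2/5}$, and division gives the ratio. □

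## 4.2 Large Matrices

Running Algorithm 1 inside the reduction of [4] removes the logarithm from the term $mk$.

**Corollary 14** (Additive Cost of Accuracy). *For every $A$, eq. (1.1) can be achieved with probability at least $0.8$ using*

$$(m+n)k+O\big(k^2\varepsilon^{-2}\log(2k/\varepsilon)\big)$$

*entries. Conversely, fix $C_1\ge1$. If $C_1(m+n)k+f(k,\varepsilon)$ entries suffice for all $m$ and $n$, then $f(k,\varepsilon)\ge c_1k^2\varepsilon^{-2}$ for all $\varepsilon\le c_1$, where $c_1>0$ depends only on $C_1$.*

*Proof.* Let $S$ have $s=\lceil Ck/\varepsilon^2\rceil$ columns and independent $\mathcal N(0,1/s)$ entries. For a fixed matrix $Z$, with probability $0.99$, the number $\|(I-\mathcal P)ZS\|_F^2$ is within a factor $1\pm\varepsilon$ of $\|(I-\mathcal P)Z\|_F^2$ for all orthogonal projectors $\mathcal P$ of rank at most $k$ [6, 18]. Use such a matrix $S_1$ for $Z=A^T$, and another, $S_2$, for $Z=S_1^TA$.

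Apply Theorem 8 to $S_1^TAS_2$, at cost $O(k^2\varepsilon^{-2}\log s)$. Let $U$ have $k$ orthonormal columns whose span contains the columns of the result. Then $UU^TS_1^TA$ is a $(1+O(\varepsilon))$-approximation of $S_1^TA$.

Compute $U^TS_1^TA$ at cost $nk$, and let $V$ be an orthonormal basis of its row space. Then $\|S_1^TA(I-VV^T)\|_F\le\|(I-UU^T)S_1^TA\|_F$. Hence $AVV^T$, which costs at most $mk$, is a $(1+O(\varepsilon))$-approximation of $A$. Rescaling $\varepsilon$ proves the upper bound.

For the converse, take $m=n=\lfloor\theta k/\varepsilon^2\rfloor$ with $\theta$ fixed. For small $\varepsilon$, Theorem 12 requires $c\theta^{-1/5}nk$ entries. Choosing $\theta$ with $c\theta^{-1/5}\ge2C_1+1$ gives $f(k,\varepsilon)\ge nk$. □

## 4.3 Other Norms

Write $\|\cdot\|_p$ for the Schatten $p$-norm.

**Corollary 15** (Nuclear through Frobenius). *For $1\le p\le2$, Theorems 8 and 12 hold with the error condition replaced by $\|A-B\|_p^p\le(1+\varepsilon)\|A-A_k\|_p^p$.*

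*Proof.* Theorem 8 provides $V$ with $k$ orthonormal columns and $e(V)\le\varepsilon\Delta$. Let $\mathcal P$ project onto $\operatorname{range}(AV)$ and return $B=\mathcal PA$, at extra cost $O(mk)$. If $\Delta=0$ then $B=A$, so assume $\Delta>0$. As in [3], the pinching inequality gives

$$\|A\|_p^p\ge\|\mathcal PAVV^T\|_p^p+\|(I-\mathcal P)A\Pi\|_p^p=\|AV\|_p^p+\|A-B\|_p^p.$$

The eigenvalues $\mu_i\le\lambda_i$ of $V^TGV$ satisfy $\mu_i^{p/2}\ge\lambda_i^{p/2-1}\mu_i$. Therefore

$$\|A-B\|_p^p-\|A-A_k\|_p^p\le\sum_{i\le k}\left(\lambda_i^{p/2}-\mu_i^{p/2}\right)\le\lambda_{k+1}^{p/2-1}\varepsilon\Delta\le\varepsilon\sum_{i>k}\lambda_i^{p/2}.$$

For the lower bound only eq. (3.6) changes. A successful run gives $\|X\Pi(I-V'V'^T)\|_p^p\le\sum_{i>k}\lambda_i(G_V)^{p/2}+\varepsilon dm^{p/2}$. The $i$th squared singular value of this matrix lies in $[\lambda_{i+k}(G_V),m]$, and $x^{p/2}$ has slope at least $\frac12m^{p/2-1}$ on $(0,m]$. So the outer inequality of eq. (3.6) holds with $2\varepsilon md$ in place of $\varepsilon md$, which affects only constants. □

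# Chapter 5. Conclusions and Future Works

## 5.1 Conclusions

Measured in sub-sampled entries, a near-best rank $k$ approximation of a general matrix costs $\min\{mn,\ mk+m^{4/5}k^{6/5}\varepsilon^{-2/5}\}$, up to a factor $O(\log m)$. Arbitrary linear measurements can improve on sub-samples by at most that factor. For square matrices there are three regimes, up to logarithms:

- For $n\le k\varepsilon^{-1/3}$, the cost is that of reading the matrix.
- For $n\ge k\varepsilon^{-2}$, the cost is the size of the answer.
- Between these values, the cost grows as $n^{4/5}$, while the cost of the best sampled algorithm grows linearly.

## 5.2 Future Works

A factor $\log m$ separates Theorems 8 and 12. Theorem 8 covers positive definite Hessians, but the matrices behind Theorem 12 are not symmetric, so that class might be cheaper. Finally, the results count entries in exact arithmetic, and Algorithm 2 stores a large Krylov basis. It remains open whether the optimal cost can be reached stably and with the fixed storage sought in [2].
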